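# No-Gap Second-Order Conditions in Generalized Semi-Infinite Programming with Degenerate Active Index Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove second-order necessary conditions, and a matching characterization of second-order growth, for generalized semi-infinite problems with twice continuously differentiable data and locally bounded index sets. The lower level equality constraints are assumed to have independent gradients. Neither strict complementarity nor a constraint qualification for the lower level inequalities is required. Finitely many active indices may carry arbitrary polytopes of Fritz John multipliers, subject to a directional second-order condition. The other relevant active indices may form a continuum with boundary, corners and branches, provided that each has a single relevant multiplier and satisfies a condition of Morse–Bott type. The result contains both optimality theorems of Rückmann and Shapiro. Its regularity assumptions hold automatically if, at the point under consideration, the lower level problem is a possibly nonconvex quadratic program with linearly independent active constraints. The proof does not use second-order epiregularity of the optimal value function, which can fail under our assumptions.

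**Mathematics Subject Classifications (2020):** 90C34, 90C46, 90C31.

**Key words:** generalized semi-infinite programming, second-order optimality conditions, second-order growth, nonisolated active indices, Fritz John multipliers, second-order epiregularity.

## 1. Introduction

We study the *generalized semi-infinite problem*

$$\text{Minimize } f(x) \text{ subject to } x\in S:=\{x\in\mathbb R^n \mid g(x,y)\le 0,\ y\in Y(x)\}, \tag{1.1}$$

whose index set is

$$Y(x):=\{y\in\mathbb R^k \mid h_i(x,y)=0,\ i=1,\dots,p,\quad h_j(x,y)\le 0,\ j=p+1,\dots,q\}.$$

We write $v(x):=\sup_{y\in Y(x)}g(x,y)$ for the optimal value function of the lower level problem. We fix a point $x_0\in S$ and denote its set of active indices by

$$Y_0:=\{y\in Y(x_0)\mid g(x_0,y)=0\}.$$

Rückmann and Shapiro [17, Theorems 4.1 and 4.2] obtained necessary and sufficient second-order conditions, differing only in the strictness of an inequality, in two situations. In the first, $Y_0$ is finite and the lower level Lagrange multipliers are unique. In the second, $Y_0$ is a smooth manifold on which the linear independence constraint qualification (LICQ) and strict complementarity hold. A lower level second-order sufficient condition is assumed in both. They left open whether $v$ is second-order epiregular, and whether the sufficient conditions remain valid, when the multipliers are not unique.

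Our aim is a single result, Theorem 4.1, which contains both situations and extends them in three ways. Throughout, the data are $C^2$, the sets $Y(x)$ are locally bounded, and the lower level equality constraints have independent gradients on $Y_0$.

- The set $Y_0$ may have boundary points, corners and branches, and strict complementarity is dropped. At the nonisolated indices relevant to a critical direction, we require a single relevant multiplier and a Morse–Bott type condition (Definition 3.1). These requirements hold for every lower level quadratic program satisfying (LICQ), convex or not, and in particular for every copositivity constraint (Corollary 4.2).
- Finitely many indices may have nonunique multipliers, subject to a directional second-order condition. If $Y_0$ is finite, this condition is needed only in the critical directions of (1.1).
- The Mangasarian–Fromovitz constraint qualification (MFCQ) may fail in the lower level problem, so that $v$ may be discontinuous.

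We also answer the question about epiregularity. Under (MFCQ), it holds if the directional second-order condition is imposed in all directions (Proposition 4.4). It can fail if that condition is imposed in the critical directions only (Example 5.3). Under (MFCQ) and the ordinary lower level second-order sufficient condition, even the sufficiency of the parabolic conditions can fail (Example 5.4).

Section 2 describes the growth conditions and the device that replaces epiregularity. The assumptions are collected in Section 3, and the optimality conditions are proved in Section 4. The examples of Section 5 show the scope and the limits of the result.

Second-order conditions for (1.1) under a local reduction to finitely many constraints are given in [9]. Symmetric reductions, which do not require (MFCQ) but concern isolated nondegenerate indices, are developed in [8, 12]. First-order conditions with Fritz John multipliers appear in [11, 20]. Directional second-order conditions and max-min expansions of $v$ at isolated solutions are due to [1, 6, 18]; see also [4]. For nonisolated solutions we refer to [3, 19], and for the curvature term in standard semi-infinite programming to [13].

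More recently, the scheme of [17] was applied in [16] to bilevel programs with linear or strongly stable lower levels. In [14] it was extended to lower levels satisfying (MFCQ), the constant rank condition and the strong second-order condition. Minimax problems with coupled constraints are treated in [15], near one given maximizer and under a lower level constraint qualification. To our knowledge, Theorem 4.1 and Corollary 4.2 are not covered by these works.

## 2. General Discussion of Second-Order Growth

Put $G_0:=g$ and $G_i:=-h_i$ for $i=1,\dots,q$. Let $E:=\{1,\dots,p\}$ and $J:=\{0,p+1,\dots,q\}$. Following the symmetric point of view of [7, 8], consider

$$\sigma(x):=\sup\Big\{\min_{j\in J}G_j(x,y)\ \Big|\ y\in\mathbb R^k,\ G_i(x,y)=0,\ i\in E\Big\}.$$

The supremum of the empty set is $-\infty$, and $\|\cdot\|$ is the Euclidean norm. We distinguish three second-order growth conditions. Each asks for a constant $c>0$ such that, for all $x$ near $x_0$,

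$$\max\{f(x)-f(x_0),\sigma(x)\}\ge c\|x-x_0\|^2, \tag{2.1}$$

$$\psi(x):=\max\{f(x)-f(x_0),v(x)\}\ge c\|x-x_0\|^2, \tag{2.2}$$

$$f(x)\ge f(x_0)+c\|x-x_0\|^2\quad\text{whenever } x\in S, \tag{2.3}$$

respectively. Since $v(x)\ge\sigma(x)$ if $\sigma(x)>0$, each condition implies the next.

Condition (2.2) is studied in [17] by means of the parabolic derivative

$$\psi''(x_0;d,w):=\lim_{t\downarrow0}\frac{\psi(x_0+td+\frac12t^2w)-\psi(x_0)-t\psi'(x_0,d)}{\frac12t^2}.$$

The test used there is

$$\psi'(x_0,\cdot)\ge0,\qquad \inf_w\psi''(x_0;d,w)>0\ \text{ for all } d\ne0 \text{ with }\psi'(x_0,d)=0. \tag{2.4}$$

A sequence approaching $x_0$ from the direction $d$ has the form $x_0+t_\nu d+\frac12t_\nu^2w_\nu$, where $t_\nu w_\nu\to0$ but $w_\nu$ may be unbounded. For this reason (2.4) is combined with *second-order epiregularity* [2, 4]. For the function $v$, this property means that

$$v\big(x_0+td+\tfrac12t^2w(t)\big)\ge v(x_0)+tv'(x_0,d)+\tfrac12t^2v''(x_0;d,w(t))+o(t^2) \tag{2.5}$$

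for all $d$ and all paths with $tw(t)\to0$.

We shall instead separate the scales at which $w_\nu$ tends to infinity and remove them one by one. The following decomposition is well known for sequences, and its use below is in the spirit of facial reduction [5]. We need it for nets because $Y_0$ may be uncountable.

LEMMA 2.1. *Every net in $\mathbb R^n$ has a subnet of the form*

$$w_\nu=r_{1\nu}e_1+\dots+r_{m\nu}e_m+\bar w+o(1), \tag{2.6}$$

*where $0\le m\le n$, $r_{l\nu}\to+\infty$ for $l\le m$, and $r_{l+1,\nu}/r_{l\nu}\to0$ for $l<m$.*

*Proof.* If there is a convergent subnet, take $m=0$. Otherwise $\|w_\nu\|\to\infty$, and $w_\nu/\|w_\nu\|\to e_1$ along a subnet. Put $r_{1\nu}:=e_1^Tw_\nu$. The remainder $w_\nu-r_{1\nu}e_1$ is $o(r_{1\nu})$ and is orthogonal to $e_1$, so induction on the dimension applies. □

## 3. Assumptions

We suppose that $Y_0\neq\emptyset$, and the next three assumptions are in force throughout.

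(A1) The functions $f,g,h_1,\dots,h_q$ are of class $C^2$.

(A2) For $x$ near $x_0$, the sets $Y(x)$, which may be empty, lie in a fixed bounded set.

(A3) For every $y\in Y_0$, the vectors $\nabla_yh_i(x_0,y)$, $i\in E$, are linearly independent.

Assumption (A3) is void if $p=0$. For $y\in Y_0$ let $J(y):=\{j\in J\mid G_j(x_0,y)=0\}$. We use the Lagrangian $L(x,y,\alpha):=\sum_{i=0}^q\alpha_iG_i(x,y)$ and the set of Fritz John multipliers

$$A(y):=\Big\{\alpha\in\mathbb R^{q+1}\ \Big|\ \nabla_yL(x_0,y,\alpha)=0,\ \ \alpha_j\ge0\ (j\in J),\ \ \alpha_j=0\ (j\in J\setminus J(y)),\ \ \sum_{j\in J}\alpha_j=1\Big\}.$$

Each $y\in Y_0$ maximizes $g(x_0,\cdot)$ over $Y(x_0)$. Hence, by the Fritz John theorem and (A3), $A(y)$ is a nonempty polytope. The set $Y_0$ is compact, and by (A3) so is the graph of $A(\cdot)$ over $Y_0$. The (MFCQ) holds at $y$ exactly when $\alpha_0>0$ for all $\alpha\in A(y)$.

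Suppressing the dependence on $y$, we write

$$a_\alpha:=\nabla_xL(x_0,y,\alpha),\qquad Q_\alpha(d,\zeta):=(d,\zeta)^T\nabla^2L(x_0,y,\alpha)(d,\zeta),$$

where the Hessian is taken with respect to $(x,y)$. By Farkas' lemma and (A3), a linear system in $\eta$ of the form

$$\nabla_yG_i(x_0,y)^T\eta+b_i=0\ \ (i\in E),\qquad \nabla_yG_j(x_0,y)^T\eta+b_j\ge0\ \ (j\in J(y)) \tag{3.1}$$

is solvable if and only if $\sum_i\alpha_ib_i\ge0$ for all $\alpha\in A(y)$.

Two standard error bounds will be used. By Hoffman's lemma [10], the distance to the solution set of a solvable linear system is at most a constant times the residual, and the constant does not depend on the right-hand side. By (A3) and the implicit function theorem, if $(x,y')$ is near $(x_0,y)$, then the equations $G_i(x,\cdot)=0$, $i\in E$, have a solution within distance $O(\max_{i\in E}|G_i(x,y')|)$ of $y'$.

For $d\in\mathbb R^n$ and $y\in Y_0$ define

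$$Z_d(y):=\{\zeta\mid \nabla G_i(x_0,y)^T(d,\zeta)=0\ (i\in E),\ \ \nabla G_j(x_0,y)^T(d,\zeta)\ge0\ (j\in J(y))\},$$

$$A_d(y):=\{\alpha\in A(y)\mid a_\alpha^Td\le0\},\qquad Y_1(d):=\Big\{y\in Y_0\ \Big|\ \max_{\alpha\in A(y)}a_\alpha^Td\ge0\Big\}.$$

The set $Y_1(d)$ is compact. By the criterion for (3.1),

$$Z_d(y)\ne\emptyset\iff a_\alpha^Td\ge0\ \text{ for all }\alpha\in A(y). \tag{3.2}$$

In that case the recession cone of $Z_d(y)$ is $Z_0(y)$, the critical cone of the lower level problem.

We call $d$ *critical at* $y$ if

$$\text{for every }\zeta\in Z_0(y)\text{ there is }\alpha\in A_d(y)\text{ with }Q_\alpha(0,\zeta)\le0. \tag{3.3}$$

In particular, $A_d(y)$ is then nonempty. An equivalent condition is

$$\min_{\alpha\in A(y)}\big[a_\alpha^Td+Q_\alpha(0,\zeta)\big]\le0\quad\text{for all }\zeta\in Z_0(y). \tag{3.4}$$

Indeed, (3.3) clearly implies (3.4). If (3.3) fails at $\zeta$, the polytope $\{(a_\alpha^Td,Q_\alpha(0,\zeta))\mid\alpha\in A(y)\}$ misses the nonpositive quadrant. Strict separation gives $\delta>0$ with $a_\alpha^Td+\delta Q_\alpha(0,\zeta)>0$ on $A(y)$, so (3.4) fails at $\sqrt\delta\,\zeta$.

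For $W\subset Y_0$ put

$$C(W):=\{d\mid \nabla f(x_0)^Td\le0,\ d\text{ is critical at every }y\in W\}.$$

The *critical cone* of (1.1) is $C:=C(Y_0)$. For $d=0$, condition (3.3) is the classical Fritz John second-order necessary condition for the lower level problem, so $0\in C$. Consequently, if $A(y)=\{\alpha\}$, then (3.3) reduces to $a_\alpha^Td\le0$.

For $d$ critical at $y$, the *cone of degenerate directions* is

$$T_d(y):=\{\zeta\in Z_0(y)\mid Q_\alpha(0,\zeta)\ge0\text{ for all }\alpha\in A_d(y)\}.$$

The relation $T_d(y)=\{0\}$ is the strict version of (3.3). It is a Fritz John form of the directional second-order sufficient condition of [1, 18]. We record two facts about $T_d(y)$.

First, it contains every tangent direction to $Y_0$ at $y$. This follows from Taylor's formula, since $L(x_0,y',\alpha)\ge0=L(x_0,y,\alpha)$ for $y'\in Y_0$ and $\alpha\in A(y)$. Thus $T_d(y)=\{0\}$ forces $y$ to be isolated in $Y_0$.

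Second, suppose that $A_d(y)=\{\alpha\}$. Then $Q_\alpha(0,\cdot)\le0$ on $Z_0(y)$, and $T_d(y)$ is the set where this form vanishes. A zero in the relative interior of a face $F$ of $Z_0(y)$ maximizes the form on $F$. Therefore

$$T_d(y)=\bigcup_F\{\zeta\in F\mid \nabla_{yy}^2L(x_0,y,\alpha)\zeta\perp F\},$$

which is a finite union of polyhedral convex cones.

DEFINITION 3.1. The cone $T_d(y)$ is *integrable* if there is a $C^1$ mapping $\pi$ from a neighborhood of $0\in\mathbb R^k$ into $\mathbb R^k$, with $\pi(0)=y$ and with the identity as its Jacobian at $0$, such that for all sufficiently small $u\in T_d(y)$,

$$\pi(u)\in Y_0\quad\text{and}\quad J(\pi(u))=\{j\in J(y)\mid\nabla_yG_j(x_0,y)^Tu=0\}. \tag{3.5}$$

In words, the degenerate directions are realized by active indices, at which the active constraints are those predicted by linearization. The remaining two assumptions refer to a given $d\in C$.

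(A4) For every $y\in Y_1(d)$, either $T_d(y)=\{0\}$, or $A_d(y)$ is a singleton and $T_d(y)$ is integrable.

(A5) There are a finite, possibly empty, set $Y_*\subset Y_0$ and an open neighborhood $N$ of $d$ such that

- $A_d(y)$ is a singleton for all $y\in Y_1(d)\setminus Y_*$;
- $T_{d'}(y)=\{0\}$ for all $y\in Y_*$ and all $d'\in C(Y_*)\cap N$.

*Remark 3.1.* If the multipliers are unique, (A5) holds with $Y_*=\emptyset$. If $Y_0$ is finite and $T_d(y)=\{0\}$ for all $y\in Y_0$ and $d\in C\setminus\{0\}$, then (A4) and (A5) hold for all these $d$, with $Y_*=Y_0$ and $N=\mathbb R^n\setminus\{0\}$.

*Remark 3.2.* In both settings of [17], (MFCQ) holds and each $A(y)$ is a singleton. In the first setting, the lower level second-order condition says that $T_d(y)=\{0\}$. In the second, let $y\in Y_1(d)$. Strict complementarity makes $Z_0(y)$ a subspace and $J(\cdot)$ constant on $Y_0$ near $y$. The cone $T_d(y)$ is then a subspace containing the tangent space of the manifold $Y_0$, and assumption (A9) of [17] says that the two coincide. A chart of the manifold provides $\pi$. Hence (A4) and (A5) hold in both settings.

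## 4. Second-Order Optimality Conditions

For $d\in C$, $w\in\mathbb R^n$, $y\in Y_0$ and $\varepsilon\ge0$ define

$$\varphi_\varepsilon(y;d,w):=\sup_{\zeta\in Z_d(y)}\Big\{\min_{\alpha\in A_d(y)}\big[a_\alpha^Tw+Q_\alpha(d,\zeta)\big]-\varepsilon\|\zeta\|^2\Big\},$$

$$\varphi_f(d,w):=\begin{cases}\nabla f(x_0)^Tw+d^T\nabla^2f(x_0)d,&\text{if }\nabla f(x_0)^Td=0,\\-\infty,&\text{if }\nabla f(x_0)^Td<0.\end{cases}$$

For $W\subset Y_0$ put

$$\Theta_\varepsilon(d,W):=\inf_{w\in\mathbb R^n}\max\Big\{\varphi_f(d,w),\ \sup_{y\in W}\varphi_\varepsilon(y;d,w)\Big\},\qquad \Theta(d):=\Theta_0(d,Y_0).$$

The optimality conditions will be $\Theta(d)\ge0$ and $\Theta(d)>0$. The parameters $\varepsilon$ and $W$ serve in the proof. We begin with a lower estimate.

LEMMA 4.1. *Let $y\in Y_0$, $d\in\mathbb R^n$, $\gamma\in\mathbb R$ and $x_\nu=x_0+t_\nu d+\frac12t_\nu^2w_\nu$, where $t_\nu\downarrow0$ and $t_\nu w_\nu\to0$. Let $\rho_\nu\ge1$ and $\zeta_\nu\in Z_d(y)$ satisfy $t_\nu\rho_\nu\to0$, $\|\zeta_\nu\|^2=O(\rho_\nu)$ and*

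$$a_\alpha^Tw_\nu+Q_\alpha(d,\zeta_\nu)\ge\gamma\rho_\nu\quad\text{for all }\alpha\in A_d(y). \tag{4.1}$$

*Then there are $y_\nu\to y$ such that, for large $\nu$,*

$$G_i(x_\nu,y_\nu)=0\ \ (i\in E),\qquad G_j(x_\nu,y_\nu)\ge\tfrac12(\gamma+o(1))t_\nu^2\rho_\nu\ \ (j\in J).$$

*Proof.* With derivatives taken at $(x_0,y)$, consider the following system in $\eta$:

$$\nabla G_i^T\big(d+\tfrac12t_\nu w_\nu,\eta\big)+\tfrac12t_\nu(d,\zeta_\nu)^T\nabla^2G_i\,(d,\zeta_\nu)\ \begin{cases}=0,&i\in E,\\ \ge\frac12\gamma t_\nu\rho_\nu,&i\in J(y).\end{cases}$$

It has the form (3.1), so it is solvable if

$$a_\alpha^Td+\tfrac12t_\nu\big[a_\alpha^Tw_\nu+Q_\alpha(d,\zeta_\nu)-\gamma\rho_\nu\big]\ge0$$

at every vertex $\alpha$ of $A(y)$. By (3.2), $a_\alpha^Td\ge0$. If $a_\alpha^Td=0$, the inequality follows from (4.1). If $a_\alpha^Td>0$, it holds for large $\nu$ because the second term tends to zero.

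The residual of the system at $\zeta_\nu$ tends to zero, so Hoffman's lemma gives solutions $\eta_\nu=\zeta_\nu+o(1)$. By Taylor's formula, $G_i(x_\nu,y+t_\nu\eta_\nu)$ equals $t_\nu$ times the left-hand side of the system, up to $o(t_\nu^2\rho_\nu)$. By (A3), a correction of size $o(t_\nu^2\rho_\nu)$ makes the equations exact. Finally, the functions $G_j$ with $j\in J\setminus J(y)$ are bounded below by a positive constant near $(x_0,y)$. □

PROPOSITION 4.1. *Suppose that for every $d\in C\setminus\{0\}$ there are $\varepsilon>0$ and a finite set $W\subset Y_0$ with $\Theta_\varepsilon(d,W)>0$. Then* (2.1) *holds.*

*Proof.* Otherwise there are points $x_\nu=x_0+t_\nu d_\nu$ with $t_\nu\downarrow0$, $\|d_\nu\|=1$, $d_\nu\to d$ and

$$\max\{f(x_\nu)-f(x_0),\sigma(x_\nu)\}\le o(t_\nu^2). \tag{4.2}$$

Then $\nabla f(x_0)^Td\le0$. Suppose that (3.4) fails for some $y$ and $\zeta$. For some $\gamma>0$ and all large $\nu$, we then have $a_\alpha^Td_\nu+Q_\alpha(0,\zeta)\ge\gamma$ on $A(y)$. Apply Lemma 4.1 with $\rho_\nu=1$ and with $(0,d_\nu,\sqrt{2t_\nu})$ in place of $(d,w_\nu,t_\nu)$. It gives $\sigma(x_\nu)\ge(\gamma+o(1))t_\nu$, contrary to (4.2). Hence $d\in C$.

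Choose $W$ and $\varepsilon$ for this $d$. After decreasing $\varepsilon$, we have $\Theta_\varepsilon(d,W)>\varepsilon$. Put $w_\nu:=2(d_\nu-d)/t_\nu$. Taylor's formula and (4.2) give $\varphi_f(d,w_\nu)\le o(1)$. Along a subsequence there are therefore a fixed $y\in W$ and vectors $\zeta_\nu\in Z_d(y)$ satisfying (4.1) with $\gamma=\varepsilon$ and $\rho_\nu=1+\|\zeta_\nu\|^2$.

We claim that $t_\nu\rho_\nu\to0$. If not, then along a further subsequence $\rho_\nu\to\infty$, $w_\nu/\rho_\nu\to0$ and $\zeta_\nu/\sqrt{\rho_\nu}\to\zeta\in Z_0(y)$. Dividing (4.1) by $\rho_\nu$ gives $Q_\alpha(0,\zeta)\ge\varepsilon$ on $A_d(y)$, contrary to (3.3).

Lemma 4.1 now yields $\sigma(x_\nu)\ge\varepsilon t_\nu^2/4$ for large $\nu$, which contradicts (4.2). □

We turn to the upper estimate.

LEMMA 4.2. *Let $x_\nu=x_0+t_\nu d+o(t_\nu)$ with $t_\nu\downarrow0$, and let $y_\nu\in Y(x_\nu)$ satisfy $g(x_\nu,y_\nu)\ge0$. Then a subsequence of $(y_\nu)$ converges to a point of $Y_1(d)$.*

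*Proof.* By (A2) and the feasibility of $x_0$, we may assume that $y_\nu\to y\in Y_0$. Suppose that $a_\alpha^Td\le-\delta<0$ on $A(y)$. By the criterion for (3.1), there is $\eta$ such that $\nabla G_i(x_0,y)^T(-d,\eta)$ is zero for $i\in E$ and at least $\delta$ for $i\in J(y)$. Thus $G_i(x_0,y_\nu+t_\nu\eta)$ is $o(t_\nu)$ for $i\in E$ and at least $\delta t_\nu+o(t_\nu)$ for $i\in J$. A correction of size $o(t_\nu)$ produces a point of $Y(x_0)$ at which $g(x_0,\cdot)>0$. This contradicts $x_0\in S$. □

The difficulty in the next proposition is that $y_\nu$ may approach its limit along $Y_0$ much more slowly than $x_\nu$ approaches $x_0$, through points with other active constraints and other multipliers.

PROPOSITION 4.2. *Let $d\in C$ satisfy* (A4), *and let $x_\nu=x_0+t_\nu d+\frac12t_\nu^2w$ with $t_\nu\downarrow0$. Suppose that $y_\nu\to y\in Y_1(d)$ and that, for some real numbers $\gamma_j$,*

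$$G_i(x_\nu,y_\nu)=0\ \ (i\in E),\qquad G_j(x_\nu,y_\nu)\ge\tfrac12\gamma_jt_\nu^2\ \ (j\in J). \tag{4.3}$$

*Then there is $\bar\zeta\in Z_d(y)$ such that*

$$a_\alpha^Tw+Q_\alpha(d,\bar\zeta)\ge\sum_{j\in J}\alpha_j\gamma_j\quad\text{for all }\alpha\in A_d(y). \tag{4.4}$$

*Moreover, $\liminf_\nu t_\nu^{-2}\min_{j\in J}G_j(x_\nu,y_\nu)<+\infty$.*

*Proof.* Gradients written without an argument are taken at $(x_0,y)$, and we pass to subsequences freely.

*Step 1: projection onto the degenerate cone.* Let $T:=T_d(y)$ and let $\pi$ be as in Definition 3.1. If $T=\{0\}$, take $\pi(u)=y+u$. By the inverse function theorem, $y_\nu=\pi(z_\nu)$ with $z_\nu\to0$. Let $u_\nu$ be a point of $T$ nearest to $z_\nu$. We may assume that all $u_\nu$ lie in the relative interior $\operatorname{ri}F$ of one polyhedral convex cone $F\subset T$. We may also assume that, with $s_\nu:=t_\nu+\|z_\nu-u_\nu\|$,

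$$t_\nu/s_\nu\to\theta,\qquad (z_\nu-u_\nu)/s_\nu\to\zeta,\qquad\theta+\|\zeta\|=1.$$

Since $\pi$ is $C^1$,

$$\Delta_\nu:=(x_\nu-x_0,\ y_\nu-\pi(u_\nu))=s_\nu(\theta d,\zeta)+o(s_\nu).$$

For a polyhedral convex cone $F'\subset T$, let $J_{F'}$ be the set of $j\in J(y)$ with $\nabla_yG_j\perp F'$. Since $F'\subset Z_0(y)$, the other $j\in J(y)$ satisfy $\nabla_yG_j^Tu>0$ on $\operatorname{ri}F'$. By (3.5), $J(\pi(u))\supset J_{F'}$ for small $u\in F'$, with equality if $u\in\operatorname{ri}F'$. Linearizing (4.3) at $(x_0,\pi(u_\nu))$ shows that $\zeta$ satisfies those constraints of $Z_{\theta d}(y)$ which are indexed by $E\cup J_F$.

Fix $\alpha\in A_d(y)$ and put

$$\ell(u):=(0,u)^T\nabla^2L(x_0,y,\alpha)(\theta d,\zeta).$$

In both alternatives of (A4), $Q_\alpha(0,\cdot)$ vanishes on $T$. Hence

$$Q_\alpha(\theta d,\zeta+u)=Q_\alpha(\theta d,\zeta)+2\ell(u),\qquad u\in F. \tag{4.5}$$

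Suppose that $\ell(u)>0$ for some $u\in\operatorname{ri}F$. Then $T\ne\{0\}$, so $A_d(y)=\{\alpha\}$. For large $R$ we have $\zeta+Ru\in Z_{\theta d}(y)$, and $Q_\alpha(\theta d,\zeta+Ru)\to+\infty$ as $R\to\infty$. By (3.3) this forces $\theta>0$, and $\bar\zeta:=(\zeta+Ru)/\theta$ satisfies (4.4) for large $R$. In Steps 2–4 we may therefore assume that $\ell\le0$ on $F$.

*Step 2: a second base point.* Let $F_0:=\{u\in F\mid\ell(u)=0\}$. Divide a finite set of generators of $F$ according to whether $\ell$ vanishes on them. This gives a constant $\kappa>0$ and decompositions

$$u_\nu=u_\nu'+u_\nu'',\qquad u_\nu'\in F_0,\quad u_\nu''\in F,\quad\ell(u_\nu'')\le-\kappa\|u_\nu''\|.$$

Both parts tend to zero, because $\ell(u_\nu'')=\ell(u_\nu)\to0$.

There are multipliers $\alpha^\nu\in A_d(\pi(u_\nu'))$ which vanish outside $E\cup J_F$ and converge to $\alpha$. If $T=\{0\}$, take $\alpha^\nu=\alpha$. Otherwise let $u\in\operatorname{ri}F$ tend to $u_\nu'$, choose elements of the nonempty sets $A_d(\pi(u))$, and let $\alpha^\nu$ be a cluster point. Compactness of the graph of $A(\cdot)$ and the equality $A_d(y)=\{\alpha\}$ give $\alpha^\nu\to\alpha$.

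Write $L_\nu:=L(\cdot,\cdot,\alpha^\nu)$. The support of $\alpha^\nu$ ensures that $L_\nu(x_0,\pi(u_\nu))=0$. Consequently,

$$L_\nu(x_\nu,y_\nu)=\nabla L_\nu(x_0,\pi(u_\nu))^T\Delta_\nu+\tfrac12s_\nu^2Q_\alpha(\theta d,\zeta)+o(s_\nu^2).$$

Moving the gradient to the second base point gives

$$\nabla L_\nu(x_0,\pi(u_\nu))^T\Delta_\nu=\nabla L_\nu(x_0,\pi(u_\nu'))^T\Delta_\nu+s_\nu\ell(u_\nu'')+o(s_\nu\|u_\nu''\|).$$

Since $\alpha^\nu\in A_d(\pi(u_\nu'))$, we also have

$$\nabla L_\nu(x_0,\pi(u_\nu'))^T\Delta_\nu\le\tfrac12t_\nu^2a_\alpha^Tw+o(t_\nu^2).$$

Combine these three relations with (4.3) and divide by $s_\nu^2/2$. The result is

$$\theta^2\sum_{j\in J}\alpha_j\gamma_j\le\theta^2a_\alpha^Tw+Q_\alpha(\theta d,\zeta)+2\ell(u_\nu''/s_\nu)+o(1+\|u_\nu''\|/s_\nu).$$

As $\ell(u_\nu'')\le-\kappa\|u_\nu''\|$, the sequence $u_\nu''/s_\nu$ is bounded. We may assume that it converges to some $u''\in F$, and then

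$$\theta^2\sum_{j\in J}\alpha_j\gamma_j\le\theta^2a_\alpha^Tw+Q_\alpha(\theta d,\zeta)+2\ell(u''). \tag{4.6}$$

*Step 3: the remaining linearized constraints.* Choose $u^0\in\operatorname{ri}F_0$ with $\|u^0\|\le\frac12$, and put

$$\zeta_\nu:=\zeta+u''+u^0+u_\nu'/s_\nu=z_\nu/s_\nu+u^0+o(1). \tag{4.7}$$

We claim that $\zeta_\nu\in Z_{\theta d}(y)$ for large $\nu$. Linearization at $(x_0,\pi(u_\nu'))$ gives

$$s_\nu^{-1}G_i(x_\nu,y_\nu)=s_\nu^{-1}G_i(x_0,\pi(u_\nu'))+\nabla G_i^T(\theta d,\zeta+u'')+o(1). \tag{4.8}$$

For $i\in E\cup J_{F_0}$, the first term on the right vanishes and $\nabla_yG_i\perp F_0$. Thus $\zeta_\nu$ satisfies the corresponding constraints.

Now let $j\in J(y)\setminus J_{F_0}$. By Hoffman's lemma, $u_\nu'$ is within distance $O(\nabla_yG_j^Tu_\nu')$ of a point $\hat u_\nu\in F_0$ with $\nabla_yG_j^T\hat u_\nu=0$. By (3.5), $G_j(x_0,\pi(\hat u_\nu))=0$. Since $G_j(x_0,\pi(\cdot))$ is $C^1$, it follows that

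$$G_j(x_0,\pi(u_\nu'))=(1+o(1))\,\nabla_yG_j^Tu_\nu'.$$

Together with (4.3) and (4.8), this implies

$$\liminf_\nu\nabla G_j^T(\theta d,\ \zeta+u''+u_\nu'/s_\nu)\ge0.$$

Since $\nabla_yG_j^Tu^0>0$, the claim follows.

*Step 4: conclusion.* By (4.5) and (4.6),

$$\theta^2a_\alpha^Tw+Q_\alpha(\theta d,\zeta_\nu)\ge\theta^2\sum_{j\in J}\alpha_j\gamma_j.$$

This holds for all $\alpha\in A_d(y)$ with the same $\zeta_\nu$. Indeed, either there is only one such $\alpha$, or $T=\{0\}$ and $\zeta_\nu=\zeta$.

If $\theta=0$, we conclude that $\zeta_\nu\in T$. This contradicts (4.7), since $\operatorname{dist}(z_\nu/s_\nu,T)\to\|\zeta\|=1$. Hence $\theta>0$, and $\bar\zeta:=\zeta_\nu/\theta$ satisfies (4.4) for any large $\nu$.

In all cases we have found $\theta>0$, so $\Delta_\nu=O(t_\nu)$ along the subsequence. For any $\beta^\nu\in A_d(\pi(u_\nu))$, Taylor's formula at $(x_0,\pi(u_\nu))$ gives

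$$\min_{j\in J}G_j(x_\nu,y_\nu)\le L(x_\nu,y_\nu,\beta^\nu)\le O(t_\nu^2).$$

This proves the last assertion. □

When $A_d(y)=\{\alpha\}$, we write

$$a(y):=a_\alpha,\qquad\xi_d(y):=\sup_{\zeta\in Z_d(y)}Q_\alpha(d,\zeta),$$

so that $\varphi_0(y;d,w)=a(y)^Tw+\xi_d(y)$.

LEMMA 4.3. *Let $d\in C$ satisfy* (A4) *and* (A5). *Then $K:=Y_1(d)\setminus Y_*$ is compact. On $K$, the sets $Z_d(y)$ are nonempty, $a(\cdot)$ is continuous, and $\xi_d$ is finite and upper semicontinuous.*

*Proof.* The points of $Y_*$ are isolated in $Y_0$, so $K$ is compact. Continuity of $a(\cdot)$ follows from compactness of the graph of $A_d(\cdot)$.

Let $y\in K$. Some multiplier satisfies $a_\alpha^Td\ge0$. If another had $a_\alpha^Td<0$, a nontrivial part of the segment between them would lie in the singleton $A_d(y)$. Hence $Z_d(y)\ne\emptyset$ by (3.2).

Let $y^\mu\to y$ in $K$, and let real numbers $\gamma^\mu<\xi_d(y^\mu)$ converge to $\bar\gamma\in(-\infty,+\infty]$. Apply Lemma 4.1 at each $y^\mu$, with $w_\nu=0$ and $\rho_\nu=1$. A diagonal choice gives $t_\mu\downarrow0$ and $\tilde y^\mu\to y$ such that

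$$G_i(x_0+t_\mu d,\tilde y^\mu)=0\ \ (i\in E),\qquad G_j(x_0+t_\mu d,\tilde y^\mu)\ge\tfrac12\gamma^\mu t_\mu^2\ \ (j\in J).$$

Now apply Proposition 4.2 with all $\gamma_j$ equal to an arbitrary real number below $\bar\gamma$. It shows that $\bar\gamma<+\infty$ and $\xi_d(y)\ge\bar\gamma$. This proves upper semicontinuity. Constant sequences $y^\mu=y$ give finiteness. □

The next proposition takes the place of epiregularity.

PROPOSITION 4.3. *Let $d\in C$ satisfy* (A4) *and* (A5). *If $\Theta(d)>0$, then $\Theta_\varepsilon(d,W)>0$ for some $\varepsilon>0$ and some finite $W\subset Y_0$.*

*Proof.* We treat the objective as an additional index $\star$, adjoined to $Y_0$ and $Y_*$. It has a single multiplier, for which $a_\alpha=\nabla f(x_0)$ and $Q_\alpha(d',\zeta)=d'^T\nabla^2f(x_0)d'$. We put $Z_{d'}(\star)=\{0\}$ if $\nabla f(x_0)^Td'\ge0$, and $Z_{d'}(\star)=\emptyset$ otherwise. Then $\varphi_\varepsilon(\star;d,w)=\varphi_f(d,w)$, criticality at $\star$ means $\nabla f(x_0)^Td'\le0$, and $T_{d'}(\star)=\{0\}$.

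Assume that the conclusion fails. We show that $\Theta(d)\le0$.

*Step 1: separation of scales.* Direct the pairs $\nu=(W,\varepsilon)$ by increasing $W$ and decreasing $\varepsilon$. There is a net $(w_\nu)$ such that every fixed index $y$ eventually satisfies

$$\min_{\alpha\in A_d(y)}\big[a_\alpha^Tw_\nu+Q_\alpha(d,\zeta)\big]\le\varepsilon_\nu(1+\|\zeta\|^2)\quad\text{for all }\zeta\in Z_d(y), \tag{4.9}$$

where $\varepsilon_\nu\to0$. We may assume that the net has the form (2.6).

Let $K_0$ be the set of indices with $Z_d(y)\ne\emptyset$. By (3.2) and Lemma 4.3, $K_0\setminus Y_*=K$. For $y\in K_0$, the set $B_0(y):=A_d(y)$ is the face of $A(y)$ on which $a_\alpha^Td=0$. For $l=1,\dots,m$ define

$$K_l:=\Big\{y\in K_{l-1}\ \Big|\ \min_{\alpha\in B_{l-1}(y)}a_\alpha^Te_l=0\Big\},$$

$$B_l(y):=\{\alpha\in B_{l-1}(y)\mid a_\alpha^Te_l=0\},\qquad y\in K_l.$$

We claim that

$$\min_{\alpha\in B_{l-1}(y)}\big[a_\alpha^Te_l+Q_\alpha(0,\zeta)\big]\le0,\qquad y\in K_{l-1},\ \zeta\in Z_0(y), \tag{4.10}$$

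$$\min_{\alpha\in B_m(y)}\big[a_\alpha^T\bar w+Q_\alpha(d,\zeta)\big]\le0,\qquad y\in K_m,\ \zeta\in Z_d(y). \tag{4.11}$$

To obtain (4.10), fix $\zeta^0\in Z_d(y)$, insert $\zeta^0+\sqrt{r_{l\nu}}\,\zeta$ into (4.9), and divide by $r_{l\nu}$. The minimum may be taken over the vertices of $B_0(y)$. At a vertex in $B_{l-1}(y)$, we have $a_\alpha^Tw_\nu/r_{l\nu}\to a_\alpha^Te_l$. At any other vertex, the first nonzero number among $a_\alpha^Te_1,\dots,a_\alpha^Te_{l-1}$ is positive, so $a_\alpha^Tw_\nu/r_{l\nu}\to+\infty$. Passing to the limit gives (4.10). The same argument, with fixed $\zeta$ and without division, gives (4.11).

*Step 2: the indices in $Y_*$.* For a face $B$ of $A(y)$ and $e\in\mathbb R^n$, call the pair $(B,e)$ *strict* if

$$\min_{\alpha\in B}\big[s\,a_\alpha^Te+Q_\alpha(0,\zeta)\big]<0\quad\text{for all nonzero }(s,\zeta)\in\mathbb R_+\times Z_0(y).$$

It suffices to test pairs with $s+\|\zeta\|^2=1$, so strictness persists under small changes of $e$. If $(A(y),e)$ is strict, then $e$ is critical at $y$ by (3.4). Furthermore, $(A(y),e)$ is strict whenever $T_e(y)=\{0\}$ and $\min_{\alpha\in A(y)}a_\alpha^Te<0$.

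We construct $d_0,\dots,d_m\in C(Y_*)\cap N$ with the following properties:

(a) $(A(y),d_l)$ is strict for $y\in Y_*\setminus K_l$;

(b) $a_\alpha^Td_l\ge0$ on $A(y)$ and $A_{d_l}(y)=B_l(y)$ for $y\in Y_*\cap K_l$.

By (3.2) and (A5), we can take $d_0=d$. Given $d_{l-1}$, consider $d':=d_{l-1}+\delta e_l$ with small $\delta>0$. For $y\in Y_*\setminus K_{l-1}$, the pair $(A(y),d')$ remains strict. For $y\in Y_*\cap K_{l-1}$, property (b) and (4.10), applied to $\zeta/\sqrt\delta$, give (3.4) for $d'$. Thus $d'\in C(Y_*)\cap N$, and (A5) yields

$$T_{d'}(y)=\{0\}\quad\text{for all }y\in Y_*\text{ and all small }\delta>0. \tag{4.12}$$

For $y\in Y_*\cap K_l$, property (b) for $d'$ is checked at the vertices of $A(y)$. For $y\in Y_*\cap(K_{l-1}\setminus K_l)$, relation (4.10) with $\zeta=0$ gives $\min_{B_{l-1}(y)}a_\alpha^Te_l<0$. Hence $\min_{A(y)}a_\alpha^Td'<0$, and (a) follows from (4.12). We may therefore put $d_l:=d'$.

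We also obtain that

$$(B_{l-1}(y),e_l)\text{ is strict for }y\in Y_*\cap(K_{l-1}\setminus K_l). \tag{4.13}$$

The case $\zeta=0$ was just treated. The case $s=0$ follows from (b) and $T_{d_{l-1}}(y)=\{0\}$. In the remaining case we may take $s=1$. Suppose that $\zeta\ne0$ and $a_\alpha^Te_l+Q_\alpha(0,\zeta)\ge0$ on $B_{l-1}(y)$. Inspection of the vertices shows that $a_\alpha^Td'+\delta Q_\alpha(0,\zeta)\ge0$ on $A(y)$ for small $\delta$. Then $\zeta\in T_{d'}(y)$, contrary to (4.12).

*Step 3: removal of the scales.* Fix $\gamma>0$. For $y\in K_l$ put

$$\Phi_l(y,w):=\sup_{\zeta\in Z_d(y)}\ \min_{\alpha\in B_l(y)}\big[a_\alpha^Tw+Q_\alpha(d,\zeta)\big].$$

Call $w$ *$l$-admissible* if $\Phi_l(y,w)<\gamma$ for every $y\in K_l$. By (4.11), $\bar w$ is $m$-admissible. We show that if $w$ is $l$-admissible, then $w+Re_l$ is $(l-1)$-admissible for large $R$.

For $y\in K_l$, we have $\Phi_{l-1}(y,w+Re_l)\le\Phi_l(y,w)<\gamma$ for every $R$.

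For each of the finitely many $y\in Y_*\cap(K_{l-1}\setminus K_l)$, we have $\Phi_{l-1}(y,w+Re_l)\to-\infty$. Otherwise the inner minimum would be bounded below along some $R_\mu\to\infty$ and $\zeta_\mu\in Z_d(y)$. Dividing by $R_\mu+\|\zeta_\mu\|^2$ and passing to a limit would contradict (4.13).

Finally, consider the set $K_{l-1}\setminus Y_*$, which is compact by Lemma 4.3. On it,

$$\Phi_{l-1}(y,w+Re_l)=a(y)^T(w+Re_l)+\xi_d(y).$$

This function is finite and upper semicontinuous in $y$. By (4.10) it is nonincreasing in $R$, and it tends to $-\infty$ unless $y\in K_l$. The relatively open sets on which it is below $\gamma$ therefore increase with $R$ and cover the compact set. Hence one value of $R$ serves for all these $y$.

After $m$ steps we obtain a $0$-admissible vector, so $\Theta(d)\le\gamma$. Since $\gamma>0$ was arbitrary, $\Theta(d)\le0$. □

For the growth condition (2.3) we shall use the following upper level constraint qualification (cf. [7, 11]):

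$$\text{there is }b\in\mathbb R^n\text{ with }a_\alpha^Tb<0\text{ for all }y\in Y_0,\ \alpha\in A(y). \tag{4.14}$$

THEOREM 4.1. *Suppose that* (A1)–(A3) *hold.*

(i) *If $x_0$ is a locally optimal solution of* (1.1), *then $\Theta(d)\ge0$ for every $d\in C$ which satisfies* (A4).

(ii) *Suppose that every $d\in C\setminus\{0\}$ satisfies* (A4) *and* (A5). *Then the condition*

$$\Theta(d)>0\quad\text{for all }d\in C\setminus\{0\} \tag{4.15}$$

*is equivalent to* (2.1), *and therefore implies* (2.2) *and* (2.3). *It is equivalent to* (2.2) *if* (MFCQ) *holds at every $y\in Y_0$. It is equivalent to* (2.3) *if* (4.14) *holds.*

*Proof.* Let $d\in C$ satisfy (A4), let $w\in\mathbb R^n$, and put $x_\nu:=x_0+t_\nu d+\frac12t_\nu^2w$ with $t_\nu\downarrow0$. We use two observations.

- If $f(x_\nu)\ge f(x_0)+\frac12\gamma t_\nu^2$ infinitely often, then $\varphi_f(d,w)\ge\gamma$.
- If (4.3), with all $\gamma_j\ge0$, has a solution $y_\nu$ infinitely often, then Lemma 4.2 and Proposition 4.2 give $y\in Y_0$ with

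$$\varphi_0(y;d,w)\ge\min_{\alpha\in A(y)}\sum_{j\in J}\alpha_j\gamma_j.$$

If $x_0$ is locally optimal, then for large $\nu$ either $f(x_\nu)\ge f(x_0)$ or $x_\nu\notin S$. Taking all constants equal to zero proves (i).

In (ii), Propositions 4.3 and 4.1 show that (4.15) implies (2.1). For the converse statements, let $d\ne0$ and $\gamma:=c\|d\|^2$. Then $c\|x_\nu-x_0\|^2>\frac12\gamma t_\nu^2$ for large $\nu$.

Under (2.1), one of the two observations applies with $\gamma_j=\gamma$ for all $j$. Hence $\Theta(d)\ge\gamma$.

Under (2.2), take $\gamma_0=\gamma$ and $\gamma_j=0$ for $j\neq0$. By (MFCQ), the minimum $\kappa$ of $\alpha_0$ over the compact graph of $A(\cdot)$ lies in $(0,1]$. Hence $\Theta(d)\ge\kappa\gamma$.

Under (2.3) and (4.14), scale $b$ so that $a_\alpha^Tb\le-1$ on that graph. Choose $\delta>0$ with $\delta|\nabla f(x_0)^Tb|\le\gamma/2$, and apply the observations to $w+\delta b$. If the points of this parabola are feasible infinitely often, then $\varphi_f(d,w+\delta b)\ge\gamma$, so $\varphi_f(d,w)\ge\gamma/2$. Otherwise $\varphi_0(y;d,w+\delta b)\ge0$ for some $y$, so $\varphi_0(y;d,w)\ge\delta$. Thus $\Theta(d)\ge\min\{\gamma/2,\delta\}$. □

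With a single relevant multiplier at each index, the conditions take a dual form.

COROLLARY 4.1. *Let $d\in C$, and suppose that for every $y\in Y_1(d)$ the set $A_d(y)$ is a singleton and $T_d(y)$ is integrable. Then $\Theta(d)\ge0$ if and only if there are finitely many $y_1,\dots,y_m\in Y_1(d)$ and numbers $\lambda_0,\dots,\lambda_m\ge0$ with sum one such that*

$$\lambda_0\nabla f(x_0)+\sum_{l=1}^m\lambda_la(y_l)=0,\qquad\lambda_0\,d^T\nabla^2f(x_0)d+\sum_{l=1}^m\lambda_l\xi_d(y_l)\ge0. \tag{4.16}$$

*The same equivalence holds for $\Theta(d)>0$, with strict inequality in* (4.16).

*Proof.* Here (A5) holds with $Y_*=\emptyset$. We use $\star$ and $K_0$ as in the proof of Proposition 4.3. Let $D$ be the convex hull of

$$\{(a(y),r)\mid y\in K_0,\ r\le\xi_d(y)\}.$$

By Lemma 4.3 and Carathéodory's theorem, $D$ is closed and its last coordinate is bounded above.

If $(0,\gamma)\in D$, averaging gives $\Theta(d)\ge\gamma$. If $(0,\gamma)\notin D$, strict separation gives $w$ and $\beta\ge0$ with

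$$\sup_{(a,r)\in D}(a^Tw+\beta r)<\beta\gamma.$$

A small increase of $\beta$ preserves this inequality, so we may take $\beta>0$. Dividing by $\beta$ shows that $\Theta(d)<\gamma$.

Thus $\Theta(d)\ge\gamma$ exactly when $(0,\gamma)\in D$. Finally, $a(y)^Td=0$ on $Y_1(d)$, so the equation in (4.16) forces $\lambda_0=0$ if $\star\notin K_0$. □

*Remark 4.1.* By Remark 3.2, Theorems 4.1 and 4.2 of [17] are special cases of Theorem 4.1 and Corollary 4.1. The multipliers in [17] are normalized by $\alpha_0=1$. This multiplies $a(y)$ and $\xi_d(y)$ by the same positive factor, which does not affect the solvability of (4.16).

COROLLARY 4.2. *Suppose that* (A1) *and* (A2) *hold, that the functions $h_i(x_0,\cdot)$ are affine, and that $g(x_0,\cdot)$ is a polynomial of degree at most two. Suppose also that* (LICQ) *holds at every $y\in Y_0$.*

(i) *If $x_0$ is locally optimal, then* (4.16) *can be satisfied for every $d\in C$.*

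(ii) *The growth condition* (2.2) *holds if and only if* (4.16) *can be satisfied with strict inequality for every $d\in C\setminus\{0\}$.*

*Proof.* By (LICQ), (A3) holds and $A(y)=\{\alpha\}$ with $\alpha_0>0$. Let $u\in T_d(y)$. The nonnegative numbers $\alpha_j\nabla_yG_j(x_0,y)^Tu$, $j\in J(y)$, have sum zero, so $\nabla_yg(x_0,y)^Tu=0$. Moreover,

$$0=Q_\alpha(0,u)=\alpha_0\,u^T\nabla_{yy}^2g(x_0,y)u.$$

Hence $g(x_0,y+u)=0$. Since the constraints are affine, $\pi(u):=y+u$ satisfies (3.5). Now apply Theorem 4.1 and Corollary 4.1. □

*Remark 4.2.* Corollary 4.2 makes no assumption on concavity, on strict complementarity or on the shape of $Y_0$, and the data may depend on $x$ in any $C^2$ manner. For example, let $M(x)$ be a $C^2$ symmetric matrix function. Taking $g(x,y)=-y^TM(x)y$ and the unit simplex as the index set, we obtain no-gap conditions at every boundary point $M(x_0)$ of the constraint that $M(x)$ be copositive.

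We close this section with the question about epiregularity. Under (MFCQ), let $\Lambda(y):=\{\alpha/\alpha_0\mid\alpha\in A(y)\}$ be the polytope of Lagrange multipliers. Let $\Lambda_d(y)$ be its face on which $a_\alpha^Td$ is minimal. The differentiability assertion below is known [1, 4, 18]; the point is (2.5).

PROPOSITION 4.4. *Suppose that* (MFCQ) *holds at every $y\in Y_0$ and that*

$$\min_{\alpha\in\Lambda_d(y)}Q_\alpha(0,\zeta)<0\quad\text{for all }y\in Y_0,\ d\in\mathbb R^n,\ \zeta\in Z_0(y)\setminus\{0\}. \tag{4.17}$$

*Then $v$ is second-order directionally differentiable and second-order epiregular at $x_0$.*

*Proof.* By (4.17), all points of $Y_0$ are isolated, so $Y_0$ is finite. Fix $d$, put

$$\beta:=\max_{y\in Y_0}\ \min_{\alpha\in\Lambda(y)}a_\alpha^Td,$$

and let $Y'$ be the set of maximizing indices.

Consider the auxiliary problem in the variables $(x,r)$, with zero objective and with $g(x,y)-r$ in place of $g$. We work at the point $(x_0,0)$ and in the direction $\tilde d:=(d,\beta)$. Up to normalization, $A_{\tilde d}(y)$ contains $\Lambda_d(y)$, with equality for $y\in Y'$. Hence $\tilde d$ is critical and satisfies (A4). By (3.2), $Z_{\tilde d}(y)\neq\emptyset$ exactly when $y\in Y'$. Define

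$$V(w):=\max_{y\in Y'}\ \sup_{\zeta\in Z_{\tilde d}(y)}\ \min_{\alpha\in\Lambda_d(y)}\big[a_\alpha^Tw+Q_\alpha(d,\zeta)\big].$$

The suprema are attained in a ball independent of $w$. To see this, let $\mu$ be the minimum of $a_\alpha^Tw$ over $\Lambda_d(y)$, and let $B$ be the face where it is attained. The inner minimum lies between

$$\mu+\min_{\alpha\in\Lambda_d(y)}Q_\alpha(d,\zeta)\qquad\text{and}\qquad\mu+\min_{\alpha\in B}Q_\alpha(d,\zeta).$$

We have $B=\Lambda_{d+\delta w}(y)$ for small $\delta>0$. Hence (4.17) shows that $\min_BQ_\alpha(d,\zeta)\to-\infty$ as $\|\zeta\|\to\infty$ in $Z_{\tilde d}(y)$. There are only finitely many faces $B$, so comparison with a fixed $\zeta$ proves the assertion. In particular, $|V(w)|=O(1+\|w\|)$.

Let $t_\nu\downarrow0$, $t_\nu w_\nu\to0$ and $\delta>0$. Split the sequence according to the maximizing $y\in Y'$. Apply Lemma 4.1 to the auxiliary problem, with the vectors $(w_\nu,V(w_\nu)-\delta)$, with $\rho_\nu=1$, and with $\gamma=\delta\min_{A(y)}\alpha_0>0$. For large $\nu$ it gives

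$$v\big(x_0+t_\nu d+\tfrac12t_\nu^2w_\nu\big)\ge t_\nu\beta+\tfrac12t_\nu^2(V(w_\nu)-\delta). \tag{4.18}$$

For fixed $w$, apply Lemma 4.2 and Proposition 4.2 with the vector $(w,V(w)+\delta)$ and all $\gamma_j=0$. They show that, for small $t>0$,

$$v\big(x_0+td+\tfrac12t^2w\big)\le t\beta+\tfrac12t^2(V(w)+\delta),$$

since otherwise (4.4) would give $V(w)\ge V(w)+\delta$. Therefore $v'(x_0,d)=\beta$ and $v''(x_0;d,w)=V(w)$, and (4.18) yields (2.5). □

## 5. Examples

In all examples $x_0=0$, and subscripts on $x$ and $y$ otherwise denote coordinates. The first three examples use $n=2$ and the objective $f(x)=\kappa x_1^2-x_2$, where $\kappa\in\mathbb R$. None of them satisfies the assumptions of [17].

EXAMPLE 5.1 (an active set with a corner). Let

$$g(x,y)=x_2-y_1y_2,\qquad Y(x)=\{y\in\mathbb R^2\mid x_1\le y_1\le1,\ x_1\le y_2\le1\}.$$

The set $Y_0$ consists of two edges of the unit square, and Corollary 4.2 applies. For $y\in Y_0$, the vector $a(y)$ is a positive multiple of $(-y_1-y_2,1)$. Hence $C=\{d\mid d_1\ge0,\ d_2=0\}$.

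For $d\in C\setminus\{0\}$, the set $Y_1(d)$ contains only the corner $y=0$, where strict complementarity fails. There

$$Z_d(0)=\{\zeta\mid\zeta_1\ge d_1,\ \zeta_2\ge d_1\},\qquad\xi_d(0)=-2d_1^2.$$

Thus $\Theta(d)=(\kappa-1)d_1^2$. Since (4.14) holds with $b=(0,-1)$, the growth condition (2.3) holds exactly when $\kappa>1$.

EXAMPLE 5.2 (no lower level constraint qualification). Let

$$g(x,y)=y-x_1,\qquad Y(x)=\{y\in\mathbb R\mid y^2\le x_2\}.$$

Then $v(x)=\sqrt{x_2}-x_1$ for $x_2\ge0$, and $v(x)=-\infty$ otherwise. We have $Y_0=\{0\}$, $A(0)=\{(0,1)\}$, $Q_\alpha(d,\zeta)=-2\zeta^2$ and $C=\{d\mid d_2=0\}$. For $d\in C$,

$$T_d(0)=\{0\},\qquad Z_d(0)=[d_1,\infty),\qquad\Theta(d)=\kappa d_1^2-(\max\{d_1,0\})^2.$$

Again (4.14) holds, and (2.3) holds exactly when $\kappa>1$.

EXAMPLE 5.3 (the theorem applies, but epiregularity fails). Let $g(x,y)=y_2-y_1^3$ and

$$Y(x)=\{y\in\mathbb R^2\mid y_2\le x_2-y_1^2,\ \ y_2\le y_1^2,\ \ y_1\ge0,\ \ y_2\ge-1\}.$$

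Here $Y_0=\{0\}$, (MFCQ) holds, and $Z_0(0)=\mathbb R_+\times\{0\}$. The multipliers are given by $\alpha_0=\alpha_1+\alpha_2=\frac12$ with $\alpha_1,\alpha_2\ge0$, the other components being zero. Moreover,

$$a_\alpha=(0,\alpha_1),\qquad Q_\alpha(d,\zeta)=2(\alpha_2-\alpha_1)\zeta_1^2.$$

It follows that $C=\{d\mid d_2=0\}$. For $d\in C$ we have $T_d(0)=\{0\}$ and $\varphi_0(0;d,w)=\min\{w_2/2,w_2/4\}$. By Theorem 4.1, (2.2) holds exactly when $\kappa>0$.

Near the origin,

$$v(x)=\begin{cases}x_2,&x_2\le0,\\ x_2/2-(x_2/2)^{3/2},&x_2\ge0.\end{cases}$$

For the critical direction $d=(1,0)$, we have $v'(0,d)=0$ and $v''(0;d,w)=\min\{w_2,w_2/2\}$. Along the path $w(t)=(0,4t^{-3/4})$,

$$v\big(td+\tfrac12t^2w(t)\big)-\tfrac12t^2v''(0;d,w(t))=-t^{15/8}.$$

Thus (2.5) fails.

EXAMPLE 5.4 (the parabolic test need not be sufficient). Let $n=2$, $f(x)=-x_1$ and $y=(z,s,r)\in\mathbb R^2\times\mathbb R\times\mathbb R$. Define $Y(x)$ by

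$$s^2=1,\qquad\pm(z_1^2-z_2^2-x_1)\le r,\qquad\pm(2z_1z_2-x_2)\le r,\qquad r\le1,$$

and put

$$g(x,y)=s(\|z\|^2-x_1-2x_1^2)-x_1^2-2r.$$

On $Y(x)$ we have $\big|\|z\|^2-\|x\|\big|\le\sqrt2\,r$. The value $r=0$ is attained by taking for $z$ a complex square root of $x$. Hence

$$v(x)=\big|\|x\|-x_1-2x_1^2\big|-x_1^2.$$

The two active indices are $(0,\pm1,0)$, and (MFCQ) holds at both. On $Y(0)$,

$$g(0,y)\le-(2-\sqrt2)r,\qquad\|z\|^2+r^2\le(1+\sqrt2)r.$$

So the lower level problem has second-order growth at both maximizers. Under (MFCQ), this is equivalent to the ordinary second-order sufficient condition [4].

The function $v$ is locally Lipschitz and second-order directionally differentiable at $0$. We have $\psi'(0,d)=\|d\|-d_1$. If this vanishes and $d\ne0$, then $\psi''(0;d,w)=2d_1^2$ for all $w$. Hence (2.4) holds. Nevertheless, the points with $x_1>0$ and $\|x\|=x_1+2x_1^2$ are feasible and have $f(x)<0$, so the origin is not locally optimal.

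EXAMPLE 5.5 (two requirements in (A4) cannot be omitted). Let $n=1$ and $f(x)=-x$. In both cases below, all small $x>0$ are infeasible, so the origin is locally optimal. The direction $d=1$ is critical, and yet $\Theta(1)<0$.

(a) *Nonunique multipliers on a continuum.* Let $g(x,y)=y_2$, and define $Y(x)$ by

$$-1\le y_1\le1,\qquad y_2\ge-1,\qquad y_2\le xy_1^2-x^2,\qquad y_2\le3x^2-xy_1^2.$$

Then $v(x)=x^2$ for small $x>0$. At $x=0$, the lower level problem is a linear program satisfying (MFCQ), with $Y_0=[-1,1]\times\{0\}$. Every cone $T_1(y)=Z_0(y)$ is integrable with $\pi(u)=y+u$, but $A_1(y)$ is not a singleton. We have $Z_1(y)=\emptyset$ for $y_1\ne0$, and $\varphi_0(0;1,w)=-1$. Thus $\Theta(1)=-1$.

(b) *Active constraints not predicted by linearization.* Let $Y(x)=[-\frac12,\frac12]\times[-1,0]$ and

$$g(x,y)=-(y_2+y_1^2)^2+x(2y_2+y_1^2)-x^2/8.$$

For small $x>0$, the index $y=(\sqrt{x/2},0)$ gives $g(x,y)=x^2/8$. The (LICQ) holds, $Y_0$ is an arc of the parabola $y_2=-y_1^2$, and $Y_1(1)=\{0\}$. The mapping $\pi(u)=(u_1,u_2-u_1^2)$ sends small vectors of $T_1(0)=\mathbb R\times\{0\}$ into $Y_0$, so only the second requirement in (3.5) fails. Here

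$$\Theta(1)=\sup_{\zeta_2\le0}\big(-2\zeta_2^2+4\zeta_2-\tfrac14\big)=-\tfrac14.$$

## References

1. Auslender, A. and Cominetti, R.: First and second order sensitivity analysis of nonlinear programs under directional constraint qualification conditions, *Optimization* **21** (1990), 351–363.
2. Bonnans, J. F., Cominetti, R. and Shapiro, A.: Second order optimality conditions based on parabolic second order tangent sets, *SIAM J. Optim.* **9** (1999), 466–492.
3. Bonnans, J. F. and Ioffe, A. D.: Second-order sufficiency and quadratic growth for nonisolated minima, *Math. Oper. Res.* **20** (1995), 801–817.
4. Bonnans, J. F. and Shapiro, A.: *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.
5. Borwein, J. M. and Wolkowicz, H.: Regularizing the abstract convex program, *J. Math. Anal. Appl.* **83** (1981), 495–530.
6. Gauvin, J. and Janin, R.: Directional behaviour of optimal solutions in nonlinear mathematical programming, *Math. Oper. Res.* **13** (1988), 629–649.
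7. Guerra-Vázquez, F., Jongen, H. Th. and Shikhman, V.: General semi-infinite programming: symmetric Mangasarian–Fromovitz constraint qualification and the closure of the feasible set, *SIAM J. Optim.* **20** (2010), 2487–2503.
8. Günzel, H., Jongen, H. Th. and Stein, O.: Generalized semi-infinite programming: on generic local minimizers, *J. Global Optim.* **42** (2008), 413–421.
9. Hettich, R. and Still, G.: Second order optimality conditions for generalized semi-infinite programming problems, *Optimization* **34** (1995), 195–211.
10. Hoffman, A. J.: On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards* **49** (1952), 263–265.
11. Jongen, H. Th., Rückmann, J.-J. and Stein, O.: Generalized semi-infinite optimization: a first order optimality condition and examples, *Math. Programming* **83** (1998), 145–158.
12. Jongen, H. Th. and Shikhman, V.: Generalized semi-infinite programming: the nonsmooth symmetric reduction ansatz, *SIAM J. Optim.* **21** (2011), 193–211.
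13. Kawasaki, H.: An envelope-like effect of infinitely many inequality constraints on second-order necessary conditions for minimization problems, *Math. Programming* **41** (1988), 73–96.
14. Liu, X., Xu, M. and Zhang, L.: Second-order optimality conditions for nonsmooth constrained optimization with applications to bilevel programming, arXiv:2511.02439, 2025.
15. Ma, X. and Ye, J. J.: Calm local optimality for couple-constrained minimax problems, arXiv:2510.03861, 2025.
16. Mehlitz, P. and Zemkoho, A. B.: Sufficient optimality conditions in bilevel programming, *Math. Oper. Res.* **46** (2021), 1573–1598.
17. Rückmann, J.-J. and Shapiro, A.: Second-order optimality conditions in generalized semi-infinite programming, *Set-Valued Anal.* **9** (2001), 169–186.
18. Shapiro, A.: Sensitivity analysis of nonlinear programs and differentiability properties of metric projections, *SIAM J. Control Optim.* **26** (1988), 628–645.
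19. Shapiro, A.: Perturbation theory of nonlinear programs when the set of optimal solutions is not a singleton, *Appl. Math. Optim.* **18** (1988), 215–229.
20. Stein, O.: First-order optimality conditions for degenerate index sets in generalized semi-infinite optimization, *Math. Oper. Res.* **26** (2001), 565–582.
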